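# Generic Density, Stability and Local Path-Connectedness of Solution Sets of Monotone Vector Variational Inequalities in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector variational inequalities for the Pareto order, given by a closed convex set in $\mathbb R^n$ and $p$ monotone upper semicontinuous multifunctions with nonempty compact convex values. A constant vector is subtracted from each multifunction. Outside a set of such perturbations of $\sigma$-finite $(np-1)$-dimensional Hausdorff measure, the proper solutions are dense in the weak solutions, and every weak solution persists under approximation of the data. Moreover, every set between the proper and the weak solution sets is locally path-connected, and it is path-connected if the weak solution set is nonempty and bounded. No strict monotonicity, smoothness or polyhedrality is assumed. For $p\geqslant2$ the dimension $np-1$ cannot be lowered. The main step extends the Ewald–Larman–Rogers theorem on boundary segments of convex bodies to finite families of monotone operators.

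**Mathematics Subject Classification (2020).** 49J40, 90C29, 90C31, 47H05, 52A20

**Key words:** Ewald–Larman–Rogers theorem, Generic properties, Monotone operators, Proper solutions, Vector variational inequalities

## 1. Introduction and preliminary results

Let $D\subset\mathbb R^n$ be a nonempty closed convex set and let $T_0:D\rightrightarrows\mathbb R^n$ be monotone. The scalar variational inequality is

(VI) Find $\bar x\in D$ such that $\exists\xi\in T_0(\bar x)$ with $\langle\xi,x-\bar x\rangle\geqslant0\quad\forall x\in D$.

It may have many solutions. For almost every $a\in\mathbb R^n$, however, the problem for $T_0-a$ has at most one [1, 2]. In the scalar case, a generic constant perturbation can therefore replace strict monotonicity. We ask whether the same is true for several criteria.

Throughout, $T_1,\dots,T_p:D\rightrightarrows\mathbb R^n$ are monotone and upper semicontinuous, with nonempty compact convex values. Continuous monotone maps and subdifferentials of convex functions $f_i:\mathbb R^n\to\mathbb R$ are examples. Let $T(x)$ be the set of $p\times n$ matrices $\xi$ with rows $\xi_i\in T_i(x)$, so that
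$$\xi v=(\langle\xi_1,v\rangle,\dots,\langle\xi_p,v\rangle),\qquad \xi^\top\lambda=\sum_i\lambda_i\xi_i .$$
Put $\Delta=\{\lambda\in\mathbb R^p_+\mid\sum_i\lambda_i=1\}$ and $\Delta_+=\Delta\cap\operatorname{int}\mathbb R^p_+$. Extending work of Giannessi [3], Lee and Lee [4] studied the following problems for $T_i=\partial f_i$.

(VI)$_\lambda$ Find $\bar x\in D$ such that $\exists\xi\in T(\bar x)$, $\forall x\in D$: $\ \langle\xi^\top\lambda,x-\bar x\rangle\geqslant0$.

(VVI)$_2$ Find $\bar x\in D$ such that $\exists\xi\in T(\bar x)$, $\forall x\in D$: $\ \xi(x-\bar x)\notin-\mathbb R^p_+\setminus\{0\}$.

(VVI)$_3$ Find $\bar x\in D$ such that $\forall x\in D$, $\exists\xi\in T(\bar x)$: $\ \xi(x-\bar x)\notin-\mathbb R^p_+\setminus\{0\}$.

(MVVI) Find $\bar x\in D$ such that $\forall x\in D$, $\forall\xi\in T(x)$: $\ \xi(x-\bar x)\notin-\mathbb R^p_+\setminus\{0\}$.

(WVVI)$_3$ Find $\bar x\in D$ such that $\forall x\in D$, $\exists\xi\in T(\bar x)$: $\ \xi(x-\bar x)\notin-\operatorname{int}\mathbb R^p_+$.

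We keep their labels. We omit their problems with "$\forall\xi\in T(\bar x)$", which have no solution even for $p=1$, $f_1(x)=|x|$ and $D=[-1,1]$.

**DEFINITION 1.1.** The sets of *proper* and of *weak* solutions are
$$Pr(T,D)=\bigcup_{\lambda\in\Delta_+}sol(\mathrm{VI})_\lambda,\qquad W(T,D)=\bigcup_{\lambda\in\Delta}sol(\mathrm{VI})_\lambda .$$
A set $S$ is *intermediate* for $(T,D)$ if $Pr(T,D)\subset S\subset W(T,D)$.

The solution sets of the four vector problems are intermediate (Lemma 1.1):
$$Pr(T,D)\subset sol(\mathrm{VVI})_2\subset sol(\mathrm{VVI})_3\subset sol(\mathrm{MVVI})\subset sol(\mathrm{WVVI})_3=W(T,D).\tag{1.1}$$
For $T_i=\partial f_i$, the first, fourth and last sets consist of the properly efficient, efficient and weakly efficient solutions of the convex vector optimization problem. Each inclusion can be strict [4].

Most results that close these gaps, or describe the sets in (1.1), require additional structure. Connectedness and stability were proved under strong monotonicity in [5]. Density of proper solutions, connectedness and lower semicontinuity were proved under strict monotonicity in [6, 7]. Equalities in (1.1) are known under hypotheses involving polyhedral or strictly convex constraint sets [4, 8, 9], and when every (VI)$_\lambda$ has a unique solution [4, Proposition 3.3]. For continuous monotone maps, the weak and the proper solution sets are connected when bounded [10]. For convex polynomial optimization problems, the weakly efficient set is path-connected when nonempty [11]. The density theorem of Arrow, Barankin and Blackwell [12] and the contractibility theorem of Peleg [13] concern efficient values. For solutions, both density and connectedness can fail (Example 4.1).

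Among generic results, Yu [14] proved stability of weakly efficient solutions for a residual set of continuous objective functions. Hamada et al. [15] proved that almost every linear perturbation of an unconstrained strongly convex $C^2$ problem has an efficient set diffeomorphic to a simplex, if $n\geqslant p$ and $n>2p-4$.

In this paper we perturb $T$ only by a constant matrix $A\in\mathbb R^{p\times n}$, and we add nothing to the standing assumptions. Theorem 3.1 shows that, for $A$ outside a set of codimension at least one, all the sets in (1.1) for $T-A$ have the same closure, are stable, and are locally path-connected. They are path-connected if they are nonempty and bounded. For convex optimization problems they are contractible whenever they are nonempty, and exactly one of the four inclusions in (1.1) is always generically an equality (Section 4).

The scalar theorem does not give this, because its exceptional set depends on $\lambda$. In fact, uniqueness for all $\lambda$ is not generic. If $D=[0,1]$, $T_1=T_2=0$ and the two entries of $A$ have opposite signs, then some $sol(\mathrm{VI})_\lambda$ is all of $D$. What we can exclude generically is a segment of solutions of (VI)$_\lambda$ that is orthogonal to every criterion of positive weight.

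For $T=0$ this follows from the theorem of Ewald, Larman and Rogers [16], in the form due to Zalgaller [17]. See [18, Section 2.3], and [19] for a refinement. Their argument uses caps of a convex body, and a monotone operator without a potential has no epigraph to which it could be applied. Section 2 proves a version for monotone operators. Our covering lemma is modelled on the cap covering of [16] and uses Minty's change of variables [20]. The accompanying volume estimate follows the method of quantitative Sard theorems [21].

We write $\mathbb B$ for the closed Euclidean unit ball of any space, with the Frobenius norm on matrices, and $\Pi_K$ for the projection onto a closed convex set $K$. Inequalities between vectors are componentwise. Sets converge in the Painlevé–Kuratowski sense.

**DEFINITION 1.2.** A subset of $\mathbb R^d$ is *thin* if it is covered by countably many bounded sets $E$, each satisfying $\operatorname{vol}(E+r\mathbb B)\leqslant C_E\,r$ for $0<r\leqslant1$.

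Each such $E$ is covered by $O(r^{1-d})$ balls of radius $r$. Hence a thin set has $\sigma$-finite $(d-1)$-dimensional Hausdorff measure, is Lebesgue null, and is of first category.

**DEFINITION 1.3.** A sequence $(T^j,D^j)$ *approximates* $(T,D)$ if the following hold.

(i) The sets $D^j$ are nonempty, closed and convex, and $D^j\to D$.

(ii) Each $T^j_i:D^j\rightrightarrows\mathbb R^n$ is upper semicontinuous with nonempty compact convex values. It need not be monotone.

(iii) If $x^j\in D^j$, $\xi^j\in T^j(x^j)$ and $x^j\to x$ along a subsequence, then $\operatorname{dist}(\xi^j,T(x))\to0$ along that subsequence.

Definition 1.1 is applied to $(T^j,D^j)$ without change. We need four lemmas. The first is proved as in [4].

**LEMMA 1.1.** *The relations (1.1) hold, and $W(T,D)$ is closed.*

*Proof.* The first two inclusions are immediate, and the third follows from monotonicity. If $\bar x\in D$ does not solve (WVVI)$_3$, there is $x\in D$ with $\xi(x-\bar x)\in-\operatorname{int}\mathbb R^p_+$ for all $\xi\in T(\bar x)$. By upper semicontinuity the same holds for $\xi\in T(\bar x+t(x-\bar x))$ and small $t>0$. So $\bar x\notin sol(\mathrm{MVVI})$.

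Let $C=\operatorname{co}\bigcup_iT_i(\bar x)=\{\xi^\top\lambda\mid\xi\in T(\bar x),\lambda\in\Delta\}$. Then $\bar x$ solves (WVVI)$_3$ if and only if $\max_{c\in C}\langle c,x-\bar x\rangle\geqslant0$ for all $x\in D$. Since $C$ is compact and convex, one $c$ can then be chosen for all $x$ [4, Lemma 1.4]. This gives the equality. Closedness holds because $\Delta$ is compact and $T$ is locally bounded with closed graph. □

**LEMMA 1.2.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $\Lambda:[0,1]\times K\to\Delta$ be continuous. Let the $T_i$ be upper semicontinuous on $K$ with nonempty compact convex values, but not necessarily monotone. Then the set of $(t,y)$ such that $y$ solves* (VI)$_{\Lambda(t,y)}$ *on $K$ has a connected subset that meets both $\{0\}\times K$ and $\{1\}\times K$.*

*Proof.* We use the theorem of Browder [22] and Mas-Colell [23]. If $M$ is a nonempty compact convex subset of a Euclidean space and $\Phi:[0,1]\times M\rightrightarrows M$ is upper semicontinuous with nonempty compact convex values, then $\{(t,z)\mid z\in\Phi(t,z)\}$ has a connected subset meeting $t=0$ and $t=1$. Take $M=K\times R\mathbb B$ with $R$ large, and
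$$\Phi(t,y,v)=\{\Pi_K(y-v)\}\times\{\xi^\top\Lambda(t,y)\mid\xi\in T(y)\}.$$
Then project onto $(t,y)$. □

For a fixed $r>0$, let $\#K$ be the least number of closed balls of radius $r$ that cover $K$. Changing the radius by a fixed factor changes this number by a bounded factor. For a linear map $\varphi$ put
$$K[\varphi]=\{z\in K\mid|\varphi z|\leqslant r\}.$$

**LEMMA 1.3.** *Let $K=-K$ be nonempty, compact and convex, and let $\|\varphi\|\leqslant c$ with $c\geqslant1$. Then $\#K$ and $\#(\varphi K)\cdot\#K[\varphi]$ agree up to a factor depending only on $c$ and the dimensions.*

*Proof.* Two points of $K$ whose images lie in one ball of radius $r$ differ by an element of $2K[\varphi]$. This gives the upper bound for $\#K$. For the lower bound, take a maximal family of points $z_a\in K$ with $3r$-separated images, and a maximal $r$-separated family $y_b\in K[\varphi]$. The points $(z_a+y_b)/2$ lie in $K$ and are $r/(2c)$-separated. □

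**LEMMA 1.4.** *Let $\mathcal S\subset\mathbb R^e\times\mathbb R^d\times\mathbb R^{d'}$ be bounded and semialgebraic, with fibres $\mathcal S_t\subset\mathbb R^d\times\mathbb R^{d'}$, and let $\operatorname{pr}$ be the projection onto $\mathbb R^d$. For $z\in\mathcal S_t$, let $\mathcal V_t(z)$ be the set of vectors $\operatorname{pr}\gamma'(0)$, where $\gamma$ is a $C^1$ curve in $\mathcal S_t$ with $\gamma(0)=z$ and $|\gamma'(0)|\leqslant1$. There is a constant $C$, depending only on $\mathcal S$, with the following property. If $\mathcal V_t(z)$ has outer measure at most $V$ for every $z\in\mathcal S_t$, then $\operatorname{vol}(\operatorname{pr}\mathcal S_t)\leqslant CV$.*

*Proof.* By semialgebraic choice there are sections $s_t:\operatorname{pr}\mathcal S_t\to\mathcal S_t$ of $\operatorname{pr}$ that form a semialgebraic family. Each $s_t$ is $C^1$ on an open set $O_t$ of full measure in $\operatorname{pr}\mathcal S_t$ [24, Chapters 6 and 7]. The images of the $s_t$ form a bounded semialgebraic family of sets of dimension at most $d$. Hence their $d$-dimensional Hausdorff measures have a common bound $C_0$ [21, Chapter 5].

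Let $J=\det(Ds_t^\top Ds_t)^{1/2}$. For $y\in O_t$, the ellipsoid $\{h\mid|Ds_t(y)h|\leqslant1\}$ lies in $\mathcal V_t(s_t(y))$ and has volume $\operatorname{vol}(\mathbb B)/J(y)$. By the area formula,
$$\operatorname{vol}(\mathbb B)\operatorname{vol}(O_t)\leqslant V\int_{O_t}J\leqslant C_0V.\qquad\square$$

## 2. Segments

Let $k\geqslant1$, $X=\mathbb R^n\times\mathbb R^{k\times n}$ and $N=\dim X$.

**THEOREM 2.1.** *Let $\Gamma\subset X$ satisfy $(\xi'-\xi)(x'-x)\in\mathbb R^k_+$ for all $(x,\xi),(x',\xi')\in\Gamma$. Let $\mathcal E(\Gamma)$ be the set of $A\in\mathbb R^{k\times n}$ for which there are $\lambda\in\mathbb R^k\setminus\{0\}$ and $(x,\xi),(x',\xi')\in\Gamma$ with $x\ne x'$ and*
$$(\xi-A)^\top\lambda=(\xi'-A)^\top\lambda=0,\qquad(\xi-A)(x'-x)=(\xi'-A)(x'-x)=0.\tag{2.1}$$
*Then $\mathcal E(\Gamma)$ is thin.*

Fix an integer $m\geqslant1$. By taking closures and countable unions, we may assume that $\Gamma$ is a nonempty compact subset of $m\mathbb B$. It then suffices to treat the set $\mathcal E_m$ of those $A\in m\mathbb B$ for which (2.1) holds with $|\lambda|=1$ and $|x'-x|\geqslant1/m$. Let $0<r\leqslant1$. In this section, $\lesssim$ means $\leqslant$ up to a factor depending only on $n,k,m$.

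For $H=(h,\eta)$ and $H'=(h',\eta')$ in $X$, and $\mu\in\mathbb R^k$, put
$$q(H)=\eta h,\qquad b(H,H')=\eta h'+\eta'h,\qquad\pi_\mu H=h+\eta^\top\mu .$$
Then $b(H,H')=q(H+H')-q(H)-q(H')$ and
$$\langle\mu,q(H)\rangle\leqslant\tfrac14|\pi_\mu H|^2.\tag{2.2}$$
Call a pair $P,P'\in\Gamma$ *flat* if $q(P'-P)=0$. The pairs in (2.1) are flat. We first cover all flat pairs by ellipsoids, and then estimate the contribution of one ellipsoid.

**LEMMA 2.1.** *There are finitely many points $P_j\in m\mathbb B$ and ellipsoids $E_j=L_j\mathbb B$, with $L_j:X\to X$ linear and $\|L_j\|\leqslant Nm$, such that*

(i) *each flat pair is contained in some $P_j+E_j$;*

(ii) *$|q(H)|\lesssim r^2$ for $H\in E_j$;*

(iii) *$\displaystyle\sum_j\sup_{|\lambda|=1}\operatorname{vol}(\pi_\lambda E_j+r\mathbb B)\lesssim1$.*

*Proof.* We use John's theorem in the following form. A nonempty compact convex set $K\subset\mathbb R^d$ satisfies $c+d^{-1}L\mathbb B\subset K\subset c+L\mathbb B$ for some point $c$ and some linear map $L$, possibly singular.

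*Step 1: cells.* Let $\widehat\Gamma=\operatorname{co}\{(P,q(P))\mid P\in\Gamma\}\subset X\times\mathbb R^k$. For $\alpha=(P,\tau)$ and $\alpha'=(P',\tau')$ in $\widehat\Gamma$ put
$$\mathbf d(\alpha,\alpha')=\tau+\tau'-b(P,P'),\qquad\delta=\sum_{i=1}^k\mathbf d_i,\qquad\pi_\mu\alpha=\pi_\mu P.$$
The map $\mathbf d$ is symmetric and affine in each argument. On lifted points of $\Gamma$ it equals $q(P-P')\geqslant0$. Hence $\mathbf d\geqslant0$ on $\widehat\Gamma\times\widehat\Gamma$. Also
$$\mathbf d(\alpha,\alpha')=q(P-P')+\tfrac12\mathbf d(\alpha,\alpha)+\tfrac12\mathbf d(\alpha',\alpha').\tag{2.3}$$
Let $F=\{1,\dots,2n+1\}^k$. Taking the scalar product of (2.3) with $\mu\in F$ and using (2.2), we get
$$\delta(\alpha,\alpha')\lesssim|\pi_\mu\alpha-\pi_\mu\alpha'|^2+\delta(\alpha,\alpha)+\delta(\alpha',\alpha').\tag{2.4}$$

A *$t$-cell* is a nonempty compact convex set $Q\subset\widehat\Gamma$ with $\delta\leqslant tr^2$ on $Q\times Q$. Choose a John centre $c$ of $Q$ and put $Q^\circ=(c+Q)/2$. For $\beta\in Q$ we have $c-(\beta-c)/(N+k)\in Q$. So every nonnegative affine function $g$ on $Q$ satisfies $g(\beta)\leqslant2(N+k+1)g(\alpha)$ for all $\alpha\in Q^\circ$. Applying this in each argument of $\delta$ gives, for any two cells,
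$$\max_{Q_1\times Q_2}\delta\lesssim\min_{Q_1^\circ\times Q_2^\circ}\delta.\tag{2.5}$$

*Step 2: neighbouring cells.* Put $U_\mu(Q)=\pi_\mu Q^\circ+r\mathbb B$. Let $\mu\in F$, and let $Q_0,Q_1,Q_2$ be $1$-cells such that both $U_\mu(Q_1)$ and $U_\mu(Q_2)$ meet $U_\mu(Q_0)$. We claim that
$$\delta\lesssim r^2\quad\text{on }Q_1\times Q_2.\tag{2.6}$$
For $s=1,2$ choose $\alpha_s\in Q_s^\circ$ and $\beta_s\in Q_0^\circ$ with $|\pi_\mu\alpha_s-\pi_\mu\beta_s|\leqslant2r$. By (2.4) and (2.5), $\delta\lesssim r^2$ on $Q_s\times Q_0$. Therefore the points
$$\gamma=(\alpha_1+\beta_2)/2,\qquad\gamma'=(\alpha_2+\beta_1)/2$$
satisfy $\delta(\gamma,\gamma)\lesssim r^2$ and $\delta(\gamma',\gamma')\lesssim r^2$. Since $|\pi_\mu\gamma-\pi_\mu\gamma'|\leqslant2r$, (2.4) gives $\delta(\gamma,\gamma')\lesssim r^2$. As $\delta$ is nonnegative and affine in each argument, $\delta(\alpha_1,\alpha_2)\leqslant4\delta(\gamma,\gamma')$. Now (2.5) yields (2.6).

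*Step 3: selection.* For a nonempty compact convex set $K$ in $X$ or in $X\times\mathbb R^k$, put
$$w(K)=\sum_{\mu\in F}\operatorname{vol}(\pi_\mu K+r\mathbb B).$$
If $K'$ contains a translate of $sK$ with $0<s\leqslant1$, then
$$w(K)\leqslant s^{-n}w(K').\tag{2.7}$$

For a flat pair, let $\sigma\subset\widehat\Gamma$ be the segment joining the two lifted points. Then $\delta=0$ on $\sigma\times\sigma$. Choose a $1$-cell $Q_\sigma\supset\sigma$ such that
$$w(Q)\leqslant2w(Q_\sigma)\quad\text{for every 1-cell }Q\supset\sigma.\tag{2.8}$$
Take a maximal family $\Sigma$ of these segments such that, for each $\mu\in F$, the sets $U_\mu(Q_\sigma)$, $\sigma\in\Sigma$, are pairwise disjoint. Each of these sets contains a ball of radius $r$, and all lie in one ball of radius $\lesssim1$. Thus $\Sigma$ is finite, and by (2.7),
$$\sum_{\sigma\in\Sigma}w(Q_\sigma)\leqslant2^n\sum_{\mu\in F}\sum_{\sigma\in\Sigma}\operatorname{vol}U_\mu(Q_\sigma)\lesssim1.$$

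For $\sigma\in\Sigma$ and $\mu\in F$, let $R_{\sigma\mu}$ be the closed convex hull of the union of all $1$-cells $Q$ for which $U_\mu(Q)$ meets $U_\mu(Q_\sigma)$. It contains $\sigma$. By maximality of $\Sigma$, every lifted flat pair lies in some $R_{\sigma\mu}$. By (2.6), $R_{\sigma\mu}$ is a $t$-cell with $1\leqslant t\lesssim1$.

Put $s=1/(2t)$. The set $(1-s)\sigma+sR_{\sigma\mu}$ contains $\sigma$. It is a $1$-cell, because on it
$$\delta\leqslant(1-(1-s)^2)\,tr^2\leqslant r^2.$$
By (2.7) and (2.8), $w(R_{\sigma\mu})\leqslant2s^{-n}w(Q_\sigma)$. Hence $\sum_{\sigma,\mu}w(R_{\sigma\mu})\lesssim1$.

*Step 4: ellipsoids.* List the projections of the sets $R_{\sigma\mu}$ to $X$ as $K_j\subset m\mathbb B$. Choose $P_j$ and $E_j=L_j\mathbb B$ with
$$P_j+N^{-1}E_j\subset K_j\subset P_j+E_j.$$
This gives (i) and the bounds on $P_j$ and $L_j$. By (2.3), $|q|\lesssim r^2$ on $K_j-K_j$, which gives (ii). By (2.7), $\sum_jw(E_j)\lesssim1$.

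For a linear map $M$ into $\mathbb R^n$, a comparison of support functions shows that $M\mathbb B+r\mathbb B$ lies between the ellipsoid $(MM^\top+r^2I)^{1/2}\mathbb B$ and $\sqrt2$ times that ellipsoid. Thus $\operatorname{vol}(\pi_\lambda E_j+r\mathbb B)^2$ is comparable to
$$\det\big(\pi_\lambda L_jL_j^\top\pi_\lambda^\top+r^2I\big),$$
which is a polynomial in $\lambda$ of degree at most $2n$. The maximum modulus on $F$ is a norm on the finite-dimensional space of such polynomials. Therefore $\sup_{|\lambda|=1}\operatorname{vol}(\pi_\lambda E_j+r\mathbb B)\lesssim w(E_j)$, and (iii) follows. □

**LEMMA 2.2.** *Let $P_0+E$, with $E=L\mathbb B$, be one of the ellipsoids of Lemma 2.1. Let $\mathcal A$ be the set of $A\in m\mathbb B$ that satisfy (2.1) for some unit vector $\lambda$ and some $(x,\xi),(x',\xi')\in P_0+E$ with $|x'-x|\geqslant1/m$. Then*
$$\operatorname{vol}(\mathcal A+r\mathbb B)\lesssim r\sup_{|\lambda|=1}\operatorname{vol}(\pi_\lambda E+r\mathbb B).$$

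*Proof.* For $t=(P_0,L,r)$, let $\mathcal S_t$ consist of all $(Y,A,M,\lambda,\theta,\theta')$ with
$$Y=A+rM,\quad|A|\leqslant m,\quad|M|\leqslant1,\quad|\lambda|=1,\quad|\theta|\leqslant1,\quad|\theta'|\leqslant1,$$
such that $(x,\xi)=P_0+L\theta$ and $(x',\xi')=P_0+L\theta'$ satisfy (2.1) and $|x'-x|\geqslant1/m$. For $|P_0|\leqslant m$, $\|L\|\leqslant Nm$ and $0<r\leqslant1$, these are the fibres of one bounded semialgebraic set, which depends only on $n,k,m$. The projection of $\mathcal S_t$ to $Y$ is $\mathcal A+r\mathbb B$.

Fix a point of $\mathcal S_t$. Dots will denote the components of a velocity of norm at most $1$ at this point. By Lemma 1.4, it suffices to show that all possible $\dot Y$ lie in a set of volume $\lesssim r\operatorname{vol}(\pi_\lambda E+r\mathbb B)$.

Put $u=x'-x$, $\Xi=\xi'-\xi$ and $G=\xi-A$. The vectors $(\dot x,\dot\xi)$, $(u,\Xi)$ and $(\dot u,\dot\Xi)$ lie in $2E$, and $\dot\lambda\perp\lambda$. By (2.1),
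$$G^\top\lambda=0,\qquad\Xi^\top\lambda=0,\qquad Gu=0.\tag{2.9}$$
Differentiating these equations gives
$$\begin{gathered}\dot A^\top\lambda=\dot\xi^\top\lambda+G^\top\dot\lambda,\qquad\dot\Xi^\top\lambda=-\Xi^\top\dot\lambda,\\ \dot Au=\dot\xi u+G\dot u=-\Xi\dot x+G\dot u+b\big((\dot x,\dot\xi),(u,\Xi)\big).\end{gathered}\tag{2.10}$$
The last term has norm $\lesssim r^2$, by Lemma 2.1(ii) and polarization. Define the symmetric compact convex sets
$$K_0=\{(h,\eta^\top\lambda)\mid(h,\eta)\in2E\},\qquad K_1=\{(h,l)\mid l\perp\lambda,\ |l|\leqslant1,\ (h,-\Xi^\top l)\in K_0\},$$
and the linear maps
$$\varphi(h,v)=(v,-\Xi h),\qquad\psi(h,l)=(G^\top l,Gh),\qquad\chi(h,l)=l+\Xi h .$$
These maps have norms $\lesssim1$. We have $(\dot x,\dot\xi^\top\lambda)\in K_0$, and $(\dot u,\dot\lambda)\in K_1$ by (2.10). Since $\dot Y=\dot A+r\dot M$, (2.10) also shows that
$$\operatorname{dist}\big((\dot Y^\top\lambda,\dot Yu),\ \varphi K_0+\psi K_1\big)\lesssim r.\tag{2.11}$$

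We now estimate covering numbers at scale $r$. By Lemma 2.1(ii),
$$|\langle h,v\rangle|\lesssim r^2\quad\text{for }(h,v)\in K_0.\tag{2.12}$$
If in addition $|h+v|\leqslant r$, then $|h|^2+|v|^2\lesssim r^2$. Lemma 1.3, applied to the map $(h,v)\mapsto h+v$, therefore gives
$$\#K_0\lesssim\#(\pi_\lambda E)\lesssim r^{-n}\operatorname{vol}(\pi_\lambda E+r\mathbb B).\tag{2.13}$$

By (2.9), $\chi K_1$ lies in a ball of radius $\lesssim1$ in $\lambda^\perp$, so $\#(\chi K_1)\lesssim r^{1-k}$. Let $(h,l)\in K_1[\chi]$. Then $|l+\Xi h|\leqslant r$, and $|\langle l,\Xi h\rangle|\lesssim r^2$ by (2.12). Hence $|l|\lesssim r$ and $|\Xi h|\lesssim r$. It follows that $(h,-\Xi^\top l)$ lies in a fixed multiple of $K_0[\varphi]$. Together with $|l|\lesssim r$, this gives $\#K_1[\chi]\lesssim\#K_0[\varphi]$. By Lemma 1.3,
$$\#K_1\lesssim r^{1-k}\,\#K_0[\varphi].\tag{2.14}$$

Again by (2.9), $K_1[\psi]$ contains the segment from $0$ to $(u,0)$, whose length is at least $1/m$. So Lemma 1.3 gives $\#(\psi K_1)\lesssim r\,\#K_1$. Combining this with (2.14), Lemma 1.3 and (2.13), we obtain
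$$\begin{aligned}\#(\varphi K_0+\psi K_1)&\lesssim r^{2-k}\,\#(\varphi K_0)\,\#K_0[\varphi]\\&\lesssim r^{2-k}\,\#K_0\lesssim r^{2-k-n}\operatorname{vol}(\pi_\lambda E+r\mathbb B).\end{aligned}\tag{2.15}$$

Finally, choose orthonormal bases of $\mathbb R^k$ and $\mathbb R^n$ that begin with $\lambda$ and $u/|u|$. Prescribing $(\dot Y^\top\lambda,\dot Yu)$ up to an error $\lesssim r$ prescribes the $n+k-1$ entries in the first row and first column of $\dot Y$ up to an error $\lesssim r$. Since $|\dot Y|\leqslant1$, this leaves a set of volume $\lesssim r^{n+k-1}$. By (2.11) and (2.15), all possible $\dot Y$ lie in a set of volume $\lesssim r\operatorname{vol}(\pi_\lambda E+r\mathbb B)$. □

*Proof of Theorem 2.1.* By Lemma 2.1(i), the sets $\mathcal A$ of Lemma 2.2 cover $\mathcal E_m$. Summing their estimates and using Lemma 2.1(iii), we get $\operatorname{vol}(\mathcal E_m+r\mathbb B)\lesssim r$. □

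## 3. Relations

Recall that $T_i$ is *paramonotone* if $\xi_i\in T_i(x)$, $\xi_i'\in T_i(x')$ and $\langle\xi_i'-\xi_i,x'-x\rangle=0$ imply $\xi_i\in T_i(x')$. Subdifferentials of convex functions are paramonotone. The following is our main result.

**THEOREM 3.1.** *Let $D\subset\mathbb R^n$ be nonempty, closed and convex. Let $T_1,\dots,T_p:D\rightrightarrows\mathbb R^n$ be monotone and upper semicontinuous, with nonempty compact convex values. Then the following hold for every $A$ outside a thin subset of $\mathbb R^{p\times n}$.*

(1) *$W(T-A,D)=\operatorname{cl}Pr(T-A,D)$. In particular, all the sets in (1.1) for $T-A$ have the same closure.*

(2) *If $(T^j,D^j)$ approximates $(T-A,D)$ and $S^j$ is intermediate for $(T^j,D^j)$, then $S^j\to W(T-A,D)$.*

(3) *Every intermediate set for $(T-A,D)$ is locally path-connected. It is path-connected if $W(T-A,D)$ is nonempty and bounded, in particular if $D$ is compact.*

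(4) *If the $T_i$ are paramonotone, then $sol(\mathrm{MVVI})=W(T-A,D)$ for the data $(T-A,D)$.*

The proof uses a substitute for differences of objective values. Let $x,y\in D$ and $u=y-x$. Each component of $t\mapsto T(x+tu)u$ is a bounded monotone multifunction on $[0,1]$, so it is single-valued off a countable set. Put
$$\omega(x,y)=\int_0^1T(x+tu)u\,dt\in\mathbb R^p.$$
By upper semicontinuity and dominated convergence, $\omega$ is continuous on $D\times D$. By monotonicity,
$$\xi u\leqslant\omega(x,y)\leqslant\xi'u\qquad\text{for }\xi\in T(x),\ \xi'\in T(y).\tag{3.1}$$

**DEFINITION 3.1.** The pair $(T,D)$ is *nondegenerate* if there are no $\lambda\in\Delta$ and distinct $x,y\in sol(\mathrm{VI})_\lambda$ such that $\lambda_i\omega_i(x,y)=0$ for all $i$.

**LEMMA 3.1.** *The pair $(T-A,D)$ is nondegenerate for all $A$ outside a thin set.*

*Proof.* Let $N_D$ be the normal cone to $D$. For a nonempty $I\subset\{1,\dots,p\}$, the set
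$$\Gamma_I=\{(x,(\zeta_i)_{i\in I})\mid x\in D,\ \zeta_i\in T_i(x)+N_D(x)\}$$
satisfies the hypothesis of Theorem 2.1.

Suppose that $\lambda,x,y$ violate Definition 3.1 for $T-A$. Let $a_i$ be the rows of $A$, and put $I=\{i\mid\lambda_i>0\}$ and $u=y-x$. There are $\xi\in T(x)$ and $\xi'\in T(y)$ with
$$\nu:=-(\xi-A)^\top\lambda\in N_D(x),\qquad\nu':=-(\xi'-A)^\top\lambda\in N_D(y).$$
By (3.1) for $T-A$, we have $\langle\xi_i-a_i,u\rangle\leqslant0\leqslant\langle\xi_i'-a_i,u\rangle$ for $i\in I$. On the other hand, $\langle\nu,u\rangle\leqslant0\leqslant\langle\nu',u\rangle$. So all these scalar products vanish.

Since $\sum_{i\in I}\lambda_i=1$, the points $(x,(\xi_i+\nu)_{i\in I})$ and $(y,(\xi_i'+\nu')_{i\in I})$ of $\Gamma_I$ satisfy (2.1) for the matrix $(a_i)_{i\in I}$. Thus $(a_i)_{i\in I}\in\mathcal E(\Gamma_I)$. By Theorem 2.1, the set of $A$ with this property for some $I$ is thin. □

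Put
$$Z(T,D)=\{(\lambda,x)\in\Delta\times D\mid x\in sol(\mathrm{VI})_\lambda\}.$$
This set is closed. For $0\leqslant\varepsilon<1/p$, let $\Pi_\varepsilon$ be the projection onto $\Delta_\varepsilon=\{\lambda\in\Delta\mid\lambda_i\geqslant\varepsilon\ \forall i\}$. The point $\Pi_\varepsilon(v)$ depends continuously on $(\varepsilon,v)$. The next lemma shows that any given solution can be singled out by letting the weights depend on the unknown.

**LEMMA 3.2.** *Let $(T,D)$ be nondegenerate and let $(\mu,z),(\lambda,y)\in Z(T,D)$. Suppose that*
$$\lambda=\Pi_\varepsilon\big(\mu+\omega(z,y)\big),$$
*where $\varepsilon=0$ or $0<\varepsilon<\min_i\mu_i$. Then $(\lambda,y)=(\mu,z)$.*

*Proof.* Write $\omega=\omega(z,y)$. By (3.1), $\langle\mu,\omega\rangle\geqslant0\geqslant\langle\lambda,\omega\rangle$. The projection satisfies
$$\langle\mu+\omega-\lambda,\lambda'-\lambda\rangle\leqslant0\quad\forall\lambda'\in\Delta_\varepsilon .$$
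The choice $\lambda'=\mu$ gives $|\mu-\lambda|^2+\langle\mu,\omega\rangle-\langle\lambda,\omega\rangle\leqslant0$. Hence $\lambda=\mu$ and $\langle\mu,\omega\rangle=0$. The choice $\lambda'=(1-t)\mu+te_i$, with $e_i$ the $i$th unit vector and $t>0$ small, now gives $\omega_i\leqslant0$. So $\mu_i\omega_i=0$ for all $i$, and $y=z$ by nondegeneracy. □

*Proof of Theorem 3.1.* Put $D_m=D\cap m\mathbb B$ for $m=1,2,\dots$. By Lemma 3.1, for $A$ outside a thin set, the pair $(T-A,D)$ and all pairs $(T-A,D_m)$ with $D_m\neq\emptyset$ are nondegenerate. Fix such an $A$ and write $T$ for $T-A$. By convexity, a point of norm less than $m$ solves (VI)$_\lambda$ on a closed convex set if and only if it does so on the intersection of that set with $m\mathbb B$.

*Proof of (2) and (1).* Suppose that $x^j\in W(T^j,D^j)$ and $x^j\to x$ along a subsequence. Along a further subsequence, the associated weights and matrices converge to some $\lambda\in\Delta$ and $\xi\in T(x)$. Each point of $D$ is a limit of points of $D^j$, so $x\in sol(\mathrm{VI})_\lambda$.

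Conversely, let $(\mu,z)\in Z(T,D)$ and fix $m>|z|$. The sets $K^j=D^j\cap m\mathbb B$ are nonempty for large $j$. They converge to $D_m$, because the points of norm less than $m$ are dense in $D_m$. Let $\varepsilon_j=1/(p+j)$. By Lemma 1.2 there is $y^j$ that solves (VI)$_{\lambda^j}$ for $(T^j,K^j)$, where
$$\lambda^j=\Pi_{\varepsilon_j}\big(\mu+\omega(z,\Pi_Dy^j)\big)\in\Delta_+ .$$
By the argument of the previous paragraph, any cluster point $(\lambda,y)$ of $(\lambda^j,y^j)$ lies in $Z(T,D_m)$. It satisfies $\lambda=\Pi_0(\mu+\omega(z,y))$, so $y=z$ by Lemma 3.2. Thus $y^j\to z$. For large $j$ we have $|y^j|<m$, and hence $y^j\in Pr(T^j,D^j)$.

This proves (2). The constant sequence $(T^j,D^j)=(T,D)$ with $S^j=Pr(T,D)$ gives (1).

*Proof of (3).* Fix $m$ with $D_m\ne\emptyset$. Let $Z=Z(T,D_m)$, which is compact, and let $Z_+=Z\cap(\Delta_+\times D_m)$, which is open in $Z$. For $\zeta=(\mu,z)\in\Delta\times D_m$ put
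$$R(\varepsilon,\zeta)=\{(\lambda,y)\in Z\mid\lambda=\Pi_\varepsilon(\mu+\omega(z,y))\}.$$
These sets are nonempty by Lemma 1.2, and they lie in $Z_+$ if $\varepsilon>0$. The multifunction $R$ has closed graph and values in the compact set $Z$, so it is upper semicontinuous. By Lemma 3.2, $R(0,\zeta)=\{\zeta\}$ for $\zeta\in Z$. In particular, $Z_+$ is dense in $Z$.

Let $\zeta_0,\zeta_1\in Z_+$, and let $\varepsilon>0$ be smaller than all their weights. Put $\zeta_t=(\mu_t,z_t)=(1-t)\zeta_0+t\zeta_1$. Apply Lemma 1.2 with $\Lambda(t,y)=\Pi_\varepsilon(\mu_t+\omega(z_t,y))$, and take the image of the resulting set under $(t,y)\mapsto(\Lambda(t,y),y)$. We obtain a connected subset of
$$\bigcup_{0\leqslant t\leqslant1}R(\varepsilon,\zeta_t)\subset Z_+,$$
and it contains $\zeta_0$ and $\zeta_1$ by Lemma 3.2. Thus $Z_+$ is connected. Since $\varepsilon$ can be taken arbitrarily small, upper semicontinuity of $R$ at $(0,\zeta)$ also gives the following.

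(C) *For each $\zeta\in Z$ and each open neighbourhood $U$ of $\zeta$ in $Z$, there is an open neighbourhood $V\subset U$ of $\zeta$ such that any two points of $V\cap Z_+$ lie in a connected subset of $U\cap Z_+$.*

By (C), the components of open subsets of $Z_+$ are open. So $Z_+$ is a locally compact, locally connected metric space. In such a space every connected open set is path-connected, by the Mazurkiewicz–Moore–Menger theorem [25, §50]. Hence $Z_+$ is path-connected, and the two points in (C) can be joined by a path in $U\cap Z_+$.

Given $\zeta\in Z$ and $U$, apply (C) to the sets $U_j=\{\zeta'\in U\mid|\zeta'-\zeta|<1/j\}$, taking the neighbourhoods $V_j$ decreasing. Choose $\zeta^j\in V_j\cap Z_+$ and join $\zeta^j$ to $\zeta^{j+1}$ in $U_j\cap Z_+$. Concatenation gives a path in $U$ that ends at $\zeta$ and lies in $Z_+$ except possibly for its endpoint. Together with (C), this shows that every $Z'$ with $Z_+\subset Z'\subset Z$ is path-connected and locally path-connected.

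Let $S'$ be intermediate for $(T,D_m)$, and put $Z'=Z\cap(\Delta\times S')$. The projection $Z'\to S'$ is onto. It is a closed map, because $\Delta$ is compact and $Z'$ is closed in $\Delta\times S'$. So $S'$ is a quotient of $Z'$, and is therefore path-connected and locally path-connected.

Now let $S$ be intermediate for $(T,D)$, and let $O=\operatorname{int}(m\mathbb B)$. The set $S'=(S\cap O)\cup Pr(T,D_m)$ is intermediate for $(T,D_m)$, and $S'\cap O=S\cap O$. As $m$ is arbitrary, $S$ is locally path-connected.

If $W(T,D)$ is nonempty and bounded, choose $m$ with $W(T,D)\subset O$. Then $W(T,D)=W(T,D_m)\cap O$ is open and closed in the connected set $W(T,D_m)$, so the two sets coincide. Hence $S=S'$, which is path-connected. When $D$ is compact, $W(T,D)$ is nonempty by Lemma 1.2.

*Proof of (4).* Let $\bar x$ solve (VI)$_\lambda$ with the matrix $\bar\xi\in T(\bar x)$. Suppose that $\xi u\in-\mathbb R^p_+\setminus\{0\}$ for some $x\in D$ and $\xi\in T(x)$, where $u=x-\bar x$. Then $x\neq\bar x$, and
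$$\bar\xi u\leqslant\omega(\bar x,x)\leqslant\xi u\leqslant0,\qquad\langle\lambda,\bar\xi u\rangle\geqslant0.$$
So $\langle\bar\xi_i,u\rangle=\omega_i(\bar x,x)=\langle\xi_i,u\rangle=0$ whenever $\lambda_i>0$. For these $i$, paramonotonicity gives $\bar\xi_i\in T_i(x)$. Since $\langle\bar\xi^\top\lambda,u\rangle=0$, the point $x$ also solves (VI)$_\lambda$. This contradicts nondegeneracy. □

The next two examples show the limits of Theorem 3.1.

**EXAMPLE 3.1.** For $p\geqslant2$, the exceptional set can have dimension $np-1$. Let $D=[0,1]^n$ and $T=0$. Suppose that $A_{11}=0$ and $A_{i1}>0$ for $i\geqslant2$. Every proper solution has $x_1=1$, while $sol(\mathrm{VI})_{e_1}$ contains a point with $x_1=0$. So (1) fails on a relatively open subset of a hyperplane.

**EXAMPLE 3.2.** Boundedness cannot be omitted from (3), nor paramonotonicity from (4). Let $D=\mathbb R^2$, $T_1=J$ and $T_2=-J$, where $J$ is the rotation through $\pi/2$. Let the rows of $A$ satisfy $a_1+a_2\ne0$. With $s=\lambda_1-\lambda_2$, we find
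$$W(T-A,D)=\Big\{J^{-1}\Big(\frac{a_1-a_2}2+\frac{a_1+a_2}{2s}\Big)\ \Big|\ 0<|s|\leqslant1\Big\},$$
which is a union of two disjoint closed rays. For the weak solution $\bar x=J^{-1}a_1$ and $x=\bar x+a_1+a_2$, we have $(T(x)-A)(x-\bar x)=(0,-|a_1+a_2|^2)$. Hence $\bar x\notin sol(\mathrm{MVVI})$.

## 4. Special cases

Let $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$ be convex, put $f=(f_1,\dots,f_p)$, and consider
$$(\mathrm{VP})_A\qquad\text{Minimize }\ f(x)-Ax\quad\text{subject to }\ x\in D.$$
Let $PrEff$, $Eff$ and $WEff$ be its sets of properly efficient (in Geoffrion's sense), efficient and weakly efficient solutions. For $T_i=\partial f_i$, these sets are $Pr(T-A,D)$, $sol(\mathrm{MVVI})$ and $W(T-A,D)$ [4, Theorems 2.1 and 2.2]. In this case no boundedness is needed, and the topological conclusion is stronger.

**PROPOSITION 4.1.** *For every $A$ outside a thin set, the convex problem $(\mathrm{VP})_A$ has the following properties.*

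(1) *$Eff=WEff=\operatorname{cl}PrEff$.*

(2) *If convex functions $f_i^j:\mathbb R^n\to\mathbb R$ converge pointwise to the objectives of $(\mathrm{VP})_A$, and nonempty closed convex sets $D^j$ converge to $D$, then the efficient sets of $f^j$ on $D^j$ converge to $Eff$.*

(3) *If $WEff\neq\emptyset$, then $Eff$ is a retract of $\mathbb R^n$, and every intermediate set is contractible. This applies to $PrEff$, $sol(\mathrm{VVI})_2$, $sol(\mathrm{VVI})_3$ and $Eff$.*

*Proof.* Choose $A$ as in the proof of Theorem 3.1, and absorb it into $f$. Assertion (1) follows from parts (1) and (4) of that theorem. Assertion (2) follows from part (2), since the subdifferentials $\partial f_i^j$ satisfy Definition 1.3(iii) by [26, Theorem 24.5].

We prove (3). Here $\omega(x,y)=f(y)-f(x)$, and $sol(\mathrm{VI})_\lambda$ is the set of minimizers of $\langle\lambda,f\rangle$ on $D$. So nondegeneracy gives
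$$x\in sol(\mathrm{VI})_\lambda,\quad y\in D,\quad f_i(y)\leqslant f_i(x)\ \text{ whenever }\lambda_i>0\quad\Longrightarrow\quad y=x.\tag{4.1}$$
Put $\Phi_0(v)=\max_iv_i$ and $\Phi_t(v)=t\log\sum_ie^{v_i/t}$ for $0<t\leqslant1$. Then $\Phi_0\leqslant\Phi_t\leqslant\Phi_0+t\log p$. The function
$$g_{t,z}(y)=\Phi_t\big(f(y)-f(z)\big)$$
is convex in $y$ and continuous in $(t,z,y)$.

Fix $\bar x\in WEff$. By (4.1), $\{y\in D\mid g_{0,\bar x}(y)\leqslant0\}=\{\bar x\}$. Hence all sublevel sets of $g_{0,\bar x}$ in $D$ are bounded [26, Corollary 8.7.1]. Since $g_{t,z}\geqslant g_{0,\bar x}-|f(z)-f(\bar x)|$, each $g_{t,z}$ has minimizers on $D$, and they stay bounded when $z$ does.

Let $y$ and $y'$ be minimizers. By the chain rule, $y\in sol(\mathrm{VI})_\lambda$ for some $\lambda\in\partial\Phi_t(f(y)-f(z))\subset\Delta$. If $t=0$, then $\lambda$ is supported on the indices at which the maximum is attained, and $f_i(y')\leqslant f_i(y)$ for those indices. If $t>0$, then $\lambda\in\Delta_+$ and
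$$0=g_{t,z}(y')-g_{t,z}(y)\geqslant\langle\lambda,f(y')-f(y)\rangle\geqslant0.$$
The function $\Phi_t$ is strictly convex on every line not parallel to $(1,\dots,1)$. So $f(y')-f(y)$ is a multiple of $(1,\dots,1)$, and it vanishes because it is orthogonal to $\lambda$. In both cases (4.1) gives $y'=y$.

The unique minimizer $\rho(t,z)$ is therefore continuous on $[0,1]\times\mathbb R^n$. It lies in $WEff$, and in $PrEff$ if $t>0$. By (4.1), $\rho(0,z)=z$ for $z\in WEff$. Thus $\rho(0,\cdot)$ is a retraction onto $Eff$, and $(t,x)\mapsto\rho(t,(1-t)x)$ contracts every intermediate set within itself. □

**EXAMPLE 4.1.** The perturbation cannot be omitted. We modify [4, Example 2.2]. Let $f_1(x,y)=\sqrt{x^2+y^2}+y$ and $f_2(x,y)=x$, let $D$ be the unit disc, and let $A=0$.

For $\lambda\in\Delta_+$, the only minimizer of $\langle\lambda,f\rangle$ is $-(\lambda_2,\lambda_1)/|\lambda|$. So $PrEff$ is an open quarter of the unit circle. The set $Eff=WEff$ is the union of the closure of this arc and the segment $\{0\}\times[-1,0]$. Hence $PrEff$ is not dense in $Eff$.

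The origin solves (VVI)$_3$, because it is efficient and the $f_i$ are sublinear. A point $(0,y)$ with $-1<y<0$ does not, because it is interior to $D$ and the gradients there are $(0,0)$ and $(1,0)$. So the origin is isolated in $sol(\mathrm{VVI})_3$, and this set is disconnected.

**EXAMPLE 4.2.** Each of the first three inclusions in (1.1) can be strict for a nonempty open set of perturbations. Let $D=\{(v,s)\in\mathbb R^2\times\mathbb R\mid|v|\leqslant1,\ |s|\leqslant1\}$. Consider the linear perturbations of $(|s|,0)$ given by
$$\big(\langle c_1,v\rangle+|s|+d_1s,\ \ \langle c_2,v\rangle+d_2s\big),$$
where $c_1,c_2$ are linearly independent, $|d_1|<1$ and $d_2>0$. Put $v_i=-c_i/|c_i|$. No properly efficient point has $v\in\{v_1,v_2\}$. The point $(v_2,-1)$ is the only minimizer of the second objective, which is linear. So it lies in $sol(\mathrm{VVI})_2\setminus PrEff$.

At $\bar x=(v_1,0)$, the first objective has positive directional derivative towards every other point of $D$. So $\bar x\in sol(\mathrm{VVI})_3$. Suppose that $\bar x$ solves (VVI)$_2$ with $\xi_1=(c_1,\kappa)$ and $\xi_2=(c_2,d_2)$. By Lemma 1.1 for the constant operator $\xi$, the point $\bar x$ minimizes $\langle\xi^\top\lambda,\cdot\rangle$ on $D$ for some $\lambda\in\Delta$. This forces $\lambda=(1,0)$ and $\kappa=0$. But then $x=(v_1,-1)$ gives $\xi(x-\bar x)=(0,-d_2)$, a contradiction.

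Finally, take $D=\mathbb R$ and the objectives $x^2/2-a_ix$, $i=1,2$, with $a_1\ne a_2$. Then $a_1\in Eff\setminus sol(\mathrm{VVI})_3$.

**REMARK 4.1.** For subdifferentials, nondegeneracy for almost every $A$ can also be deduced from [16, 17]. One applies those results to the convex sets $\{(x,t)\mid x\in D,\ t_i\geqslant f_i(x),\ i\in I\}$ and the maps $(x,t)\mapsto(t_i-\langle a_i,x\rangle)_{i\in I}$. Theorem 2.1 removes the need for the potentials $f_i$. The proof of Proposition 4.1(3) does use them. We have not determined whether the intermediate sets of a general monotone problem on a compact convex set are generically contractible.
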